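# Recovering a Diffusivity Distribution and an Unknown Input, up to One Constant, from the Tail of a Single Mean Output, with Application to a Transdermal Alcohol Biosensor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Population models for transdermal alcohol biosensors are diffusion equations with random parameters, trained on paired breath and skin measurements. We ask what the mean output alone determines when it is observed only after the unknown input has ended. The diffusivity is assumed to lie in a compact subset of $(0,\infty)$, and its distribution is weighted by the random gain. For the skin model of Sirlanci et al., with inputs that reach zero according to a power law, this tail determines an arbitrary distribution up to one constant. It also determines the entire input, up to the same constant, precisely when the diffusivity takes infinitely many values. For piecewise smooth densities with a jump, such as truncated normals, the conclusion holds for all nonnegative integrable inputs of finite duration. It holds for these inputs as well, and for every distribution with infinite support, in diffusion systems of any dimension in which the diffusivity acts as a time scale, the spectrum is positive and discrete, and source and sensor are separated. For the skin model we deduce that least squares over compact classes of inputs with power-law endings is consistent without any breath data.

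## 1. Introduction

A transdermal alcohol biosensor records the ethanol concentration at the surface of the skin (TAC). The quantity of interest is the concentration in the blood or breath (BAC). The filter linking the two changes with the wearer, the device and the environment. Conversion has therefore relied on a calibration session [16] or on a drinking diary [6].

To remove individual calibration, Sirlanci et al. [17] proposed a *population model*, in which the sensor measures the average of many diffusion processes with random parameters. The distribution of the parameters is fitted to paired BAC and TAC records and is then used to deconvolve new records [18]. The approximation theory is in [19], and a nonparametric version based on [2] is in [1]. This approach moves the breath measurements to a training set, which must represent the wearer. Its consistency theorem [17, Theorem 5.1] assumes that the distribution is identifiable.

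We show that, within the model, the breath measurements are needed only to fix one number. We use only the *tail* of one record. This means either an arbitrarily short interval after the input has ended, or all sufficiently late readings at a fixed sampling rate. Throughout, the diffusivity lies in a compact subset of $(0,\infty)$ and its distribution is weighted by the gain. Inputs are integrable and of finite duration, and "determines" means up to one multiplicative constant.

1. Suppose that the diffusivity acts as a time scale in a known system with positive discrete spectrum and with separated source and sensor. If the distribution has infinite support, the tail determines the input. If the input is nonnegative, it determines the distribution as well (Theorem 3.1).
2. In the skin model of [17] the diffusivity is not a time scale, because evaporation does not scale with it. Among inputs with a power-law ending, the tail determines every distribution. It determines the input exactly when the support is infinite, and the full record always does (Theorem 4.1 and Example 6.1).
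3. For piecewise smooth densities with a jump, including the truncated normal family of [17], the condition on the ending can be replaced by nonnegativity of the input (Theorem 4.2).

Heterogeneity is what makes the input recoverable from the tail. A single skin retains only the values of the Laplace transform of the input at its eigenvalues. A population with infinitely many diffusivities retains these values on a set with an accumulation point. If the distribution is known, recovery follows at once. If it is not, the tail gives only the product of an unknown entire function and an unknown measure, whose contributions from different eigenvalue branches overlap. The problem is to show that this product has only one factorization.

The closest results we know concern observations made after a source has stopped. Cheng, Lu and Yamamoto [5] treat known diffusion and wave equations. Janno and Kian [11] recover both factors of a separated source in a known fractional diffusion equation of irrational order, and point out that this fails for classical diffusion. Janno [10] recovers a memory kernel and an unknown history with the help of a known forcing applied during the observation. A deterministic medium and its initial state are recovered from a passive measurement in [8,15]. Averaged data with known inputs are studied in [4], and averaged control with a random diffusivity in [3]. To our knowledge, simultaneous uniqueness of a mixing distribution and an input has not been established before. In our setting the memory comes from averaging classical diffusions.

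The paper is organized as follows. Section 2 reduces the problem to an identity between measures. Section 3 treats random time scales, using series in dilation operators [14] and Tamari's counting argument for the Ore condition [20]. Section 4 treats the skin model by comparing singularities on different eigenvalue branches, and borrows Topkis's monotonicity argument for maximizers [21]. Section 5 proves consistency, Section 6 contains examples, and Section 7 discusses what remains open.

A hat denotes the Laplace transform, except on estimators. A subset of $(0,\infty)$ is *locally finite* if it meets every bounded interval in a finite set. We identify absolutely continuous measures with their densities. Objects belonging to a second population and input carry a tilde.

## 2. The Population Models and the Spectral Form of Their Output

The skin model of [17] is

$$\varphi_t=q_1\varphi_{\eta\eta}\quad(0<\eta<1),\qquad q_1\varphi_\eta(t,0)=\varphi(t,0),\qquad q_1\varphi_\eta(t,1)=q_2u(t), \tag{2.1}$$

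with zero initial state and output $\varphi(t,0)$. Put $x=q_1^{-1/2}$. The transfer function is $q_2/P_x(s)$, where

$$P_x(z^2)=\cosh xz+\frac zx\sinh xz. \tag{2.2}$$

A *population* is a law of $(q_1,q_2)$ under which $x$ lies in a compact interval $I=[x_-,x_+]\subset(0,\infty)$, $q_2\ge0$ and $0<Eq_2<\infty$. When two populations are compared, $I$ is chosen to serve for both. The mean output is $y=K*u$, where

$$\hat K(s)=\int\frac{\mu(dx)}{P_x(s)},\qquad \mu(\cdot)=E\big[q_2\,1_{\{x\in\,\cdot\,\}}\big].$$

Thus no measurement of the mean output can reveal more about the population than $\mu$. If $q_1$ and $q_2$ are independent, $\mu/\mu(I)$ is the law of $q_1^{-1/2}$.

The eigenvalues of (2.1) are $\omega_n(x)^2$, $n\ge0$, with eigenfunctions $\cos(\omega_nx(1-\eta))$. Here $\omega_n(x)$ is the positive solution of

$$\theta(x,\omega):=\omega x-\arctan(x/\omega)=n\pi. \tag{2.3}$$

In particular $n\pi<x\omega_n<(n+\frac12)\pi$. With $R=x^2+\omega^2$ we have

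$$\theta_\omega=x(1+1/R),\qquad \theta_x=\omega(1-1/R).$$

On the curves (2.3), $R=2\omega x/\sin(2\omega x)>1$. Hence each $\omega_n$ is a decreasing analytic diffeomorphism onto its range, and its inverse $x_n$ satisfies

$$|x_n'(\omega)|=\frac{x\,\kappa(x,\omega)}{\omega}\quad\text{at }x=x_n(\omega),\qquad \kappa=\frac{R+1}{R-1}. \tag{2.4}$$

The eigenfunction expansion gives $1/P_x(s)=\sum_nc_n(x)/(s+\omega_n(x)^2)$, where

$$c_n(x)=(-1)^n\frac{2\omega\sqrt R}{R+1}\Big|_{\omega=\omega_n(x)}.$$

These coefficients are analytic, never zero, and bounded by $2$ in absolute value. For a finite real measure $\nu$ on $I$, define

$$\mathcal S\nu=\sum_{n\ge0}(\omega_n)_*(c_n\nu), \tag{2.5}$$

where $(\omega_n)_*$ denotes push forward. The sum is locally finite, $|\mathcal S\nu|((0,W])=O(W)$ as $W\to\infty$, and $K(t)=\int e^{-\omega^2t}\,\mathcal S\mu(d\omega)$.

The second model is a system with a *random time scale*:

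$$y=K*u,\qquad K(t)=\int k(at)\,m(da). \tag{2.6}$$

Here $m$ is a finite real measure with compact support in $(0,\infty)$, and the known impulse response $k\not\equiv0$ satisfies the following conditions.

i. (Discrete spectrum) $k(t)=\sum_nc_ne^{-\lambda_nt}$, absolutely convergent for $t>0$, where $\{\lambda_0<\lambda_1<\cdots\}\subset(0,\infty)$ is locally finite and the $c_n$ are nonzero real constants.

ii. (Separation) $|k(t)|\le Me^{-\epsilon/t}$ for all $t>0$, for some $M,\epsilon>0$.

For example, let $L$ be a symmetric uniformly elliptic operator in divergence form on a bounded domain in $\mathbb R^d$, with Dirichlet conditions. Consider $\varphi_t=-aL\varphi+q_2f_{\rm in}u$ with output $\langle\varphi,f_{\rm out}\rangle$, where $f_{\rm in},f_{\rm out}\in L^2$ have supports at positive distance. Provided the response is not identically zero, (i) follows from the spectral theorem and (ii) from the Davies–Gaffney estimate [7]. Another example is (2.1) with the surface condition replaced by $\varphi_\eta(t,0)=h\varphi(t,0)$ for a fixed $h>0$.

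An *input* is a nonzero real $u\in L^1(0,\infty)$ that vanishes after some finite time. We associate with it the entire function

$$U(\lambda)=\int e^{\lambda t}u(t)\,dt.$$

If $u\ge0$, then $U$ has no real zeros. Two outputs have the *same tail* if either of the following holds:

- they agree on a nonempty open interval lying after the ends of both inputs;
- they agree at the times $j\tau$ for some $\tau>0$ and all large integers $j$.

In both models $K(t)=\int e^{-\lambda t}\sigma(d\lambda)$ for a signed measure $\sigma$, and the integral converges absolutely for $t>0$.

**Lemma 2.1** *If two outputs have the same tail, then $U\sigma=\tilde U\tilde\sigma$.*

**Proof** Let both inputs vanish after $T$. For $t>T$,

$$y(t)-\tilde y(t)=\int e^{-\lambda t}\,(U\sigma-\tilde U\tilde\sigma)(d\lambda).$$

The right side is holomorphic for $\operatorname{Re}t>T$ and bounded in each smaller half plane. By the identity theorem or the Blaschke condition, it vanishes identically. Uniqueness of the Laplace transform finishes the proof. ∎

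## 3. Systems with a Random Time Scale

Assumptions (i) and (ii) hold throughout this section.

**Lemma 3.1** *Let $a_1,\dots,a_J>0$ be distinct and let $p_1,\dots,p_J$ be complex polynomials. If $\sum_ip_i(-\partial_t)[k(a_it)]=0$ for $t>0$, then every $p_i$ is zero.*

**Proof** Extend $k$ by zero. The sum is then a distribution supported at the origin, so its Laplace transform

$$\sum_ip_i(-s)\,a_i^{-1}\hat k(s/a_i)$$

is a polynomial. By (ii), $|\hat k(s)|\le M'e^{-\sqrt{\epsilon s}}$ for $s\ge1$, so this polynomial is zero.

Suppose that some $p_i\ne0$, and solve for the nonzero term with the largest $a_i$. We obtain $1<\gamma_1\le\gamma_2$ and $N$ such that, for large $s$,

$$|\hat k(s)|\le s^N\max_{\gamma_1\le\gamma\le\gamma_2}|\hat k(\gamma s)|.$$

Iterating $l$ times gives $|\hat k(s)|\le M'(\gamma_2^ls)^{Nl}\exp(-(\epsilon\gamma_1^ls)^{1/2})$. This tends to zero as $l\to\infty$. Hence $k\equiv0$, a contradiction. ∎

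We next set up the algebra. Let $\mathbb K$ be the field of meromorphic functions on $\mathbb C$. Let $D_\gamma$ denote push forward by $\lambda\mapsto\gamma\lambda$, so that

$$D_\gamma D_\delta=D_{\gamma\delta},\qquad fD_\gamma=D_\gamma f(\gamma\,\cdot)\quad(f\in\mathbb K).$$

Let $\mathcal N$ be the ring of formal series $\sum_\gamma f_\gamma D_\gamma$ with $f_\gamma\in\mathbb K$ whose *indices*, the $\gamma$ with $f_\gamma\ne0$, form a locally finite set. Every nonzero element of $\mathcal N$ is invertible: factor out the term of lowest index and sum a geometric series. This is the Malcev–Neumann construction [14].

Let $\mathcal D$ consist of the complex Radon measures that are defined on the complement of a locally finite subset of $(0,\infty)$ and vanish near $0$. Two of them are identified if they agree off a locally finite set. The ring $\mathcal N$ acts on $\mathcal D$, since only finitely many terms of a series contribute on any bounded interval. A finite measure with compact support in $(0,\infty)$ is zero in $\mathcal D$ exactly when its support is finite.

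We also use the following fact. For every finite $S\subset(0,\infty)$ there is a finite nonempty $B\subset(0,\infty)$ with

$$|BS|<2|B|. \tag{3.1}$$

Indeed, the multiplicative group generated by $S$ is isomorphic to some $\mathbb Z^d$, and a large box will do.

**Theorem 3.1** *In the model (2.6), let $m$ have infinite support and let $u,\tilde u$ be any inputs. If $(m,u)$ and $(\tilde m,\tilde u)$ produce the same tail, then $u=c\tilde u$ for some $c\neq0$, and $\tilde m-cm$ has finite support. If $u\ge0$, then $\tilde m=cm$.*

**Proof** Put $Z=\sum_nc_nD_{\lambda_n}$, so that $\sigma=Zm$, and put $r=U/\tilde U$. Lemma 2.1 gives

$$\tilde m=\Theta m\ \text{ in }\mathcal D,\qquad\text{where }\Theta=Z^{-1}rZ.$$

We show that $r$ is constant.

*Step 1: $\Theta$ is a quotient of finite sums.* Choose $\Lambda>1$ such that both measures are supported in $[1/\Lambda,\Lambda]$. Let $S$ be the set of indices of $\Theta$ not exceeding $\Lambda^6$, and take $B$ as in (3.1). Then

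$$\int_0^\infty\big|\xi B\cap[1,\Lambda^4]\big|\frac{d\xi}\xi=4|B|\log\Lambda>2|BS|\log\Lambda=\int_0^\infty\big|\xi BS\cap(\Lambda^4,\Lambda^6]\big|\frac{d\xi}\xi.$$

So for some $\xi$, the set $F=\xi B\cap[1,\Lambda^4]$ has more elements than $FS\cap(\Lambda^4,\Lambda^6]$.

Consider $C=\sum_{\gamma\in F}f_\gamma D_\gamma$. Every index of $C\Theta$ up to $\Lambda^6$ lies in $FS$. Requiring that $C\Theta$ have no index in $(\Lambda^4,\Lambda^6]$ therefore imposes fewer than $|F|$ homogeneous linear equations over $\mathbb K$ on the $f_\gamma$. Choose a solution $C\ne0$. Write $C\Theta=P+P'$, where the indices of $P$ are at most $\Lambda^4$ and those of $P'$ exceed $\Lambda^6$. Then

$$C\tilde m-Pm=P'm.$$

The left side is carried by $(0,\Lambda^5]$ and the right side by $(\Lambda^5,\infty)$. Hence $P'm=0$ in $\mathcal D$. Since $m\ne0$ in $\mathcal D$ and nonzero elements of $\mathcal N$ are invertible, $P'=0$. Thus $C\Theta=P$.

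*Step 2: dilates of $r$ lie in a finite dimensional family.* Apply (3.1) to the union of the index sets of $C$ and $P$, obtaining a set $B'$. We seek

$$C_1=\sum_{\gamma\in B'}D_\gamma\alpha_\gamma,\qquad P_1=\sum_{\gamma\in B'}D_\gamma\beta_\gamma,\qquad PC_1=CP_1.$$

With all coefficients written on the right, this is a system of fewer than $2|B'|$ homogeneous linear equations over $\mathbb K$ in $2|B'|$ unknowns. Take a nontrivial solution and clear denominators, so that the $\alpha_\gamma,\beta_\gamma$ are entire.

Since $C\Theta C_1=CP_1$, we have $\Theta C_1=P_1$. Hence $C_1\ne0$ and $rZC_1=ZP_1$. Comparing the coefficients of $D_\delta$ gives

$$r(\delta\lambda)\,\alpha^\delta(\lambda)=\beta^\delta(\lambda),\qquad \alpha^\delta=\sum_{\lambda_n\gamma=\delta}c_n\alpha_\gamma,\qquad\beta^\delta=\sum_{\lambda_n\gamma=\delta}c_n\beta_\gamma. \tag{3.2}$$

Fix $a>0$ at which not all the $\alpha_\gamma$ vanish. By Lemma 3.1,

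$$\sum_\delta\alpha^\delta(a)e^{-\delta at}=\sum_\gamma\alpha_\gamma(a)k(\gamma at)$$

is not a finite sum of exponentials. So $\alpha^\delta\not\equiv0$ for arbitrarily large $\delta$.

*Step 3: $r$ is rational.* Let $\mathcal V$ be the complex span of the finitely many functions $\alpha_\gamma,\beta_\gamma$. By compactness of its unit sphere and Hurwitz's theorem, there is an $N$ such that every nonzero member of $\mathcal V$ has at most $N$ zeros in the closed unit disc.

Suppose that $r$ is not constant, and let $w\in\mathbb C$. Whenever $\alpha^\delta\not\equiv0$, the function

$$(r(\delta\,\cdot)-w)\alpha^\delta=\beta^\delta-w\alpha^\delta$$

is a nonzero member of $\mathcal V$. Hence $r=w$ at no more than $N$ points of $\{|\lambda|\le\delta\}$. Letting $\delta\to\infty$, we see that $r$ takes each value at most $N$ times. By Picard's theorem it is rational.

*Step 4: $r$ is constant.* Write $r=p/\tilde p$ with polynomials $p,\tilde p$. By (3.2), $p(\delta a)\alpha^\delta(a)=\tilde p(\delta a)\beta^\delta(a)$. Multiply by $e^{-\delta at}$ and sum over $\delta$:

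$$\sum_\gamma\big[\alpha_\gamma(a)p-\beta_\gamma(a)\tilde p\big](-\partial_t)\,[k(\gamma at)]=0.$$

Lemma 3.1 gives $\alpha_\gamma(a)p=\beta_\gamma(a)\tilde p$ for every $\gamma$. So $r$ is a constant $c\neq0$, and $u=c\tilde u$.

Lemma 2.1 now reads $UZ(\tilde m-cm)=0$ as an identity of measures. Hence $\tilde m-cm=0$ in $\mathcal D$, so its support is finite. If $u\ge0$, we may cancel $U$ and obtain $Z(\tilde m-cm)=0$ as a measure. If $\tilde m-cm$ had a smallest atom $a$, then $Z(\tilde m-cm)$ would have an atom at $\lambda_0a$. Thus $\tilde m=cm$. ∎

## 4. Identifiability in the Transdermal Model

For (2.1), Lemma 2.1 becomes

$$U(\omega^2)\,\mathcal S\mu=\tilde U(\omega^2)\,\mathcal S\tilde\mu. \tag{4.1}$$

The branches $\omega_n$ are no longer dilates of one another, so the argument of Section 3 does not apply. We compare the regularity of the two sides instead.

A *regularity class* is a linear space $\mathcal F$ of compactly supported distributions on $\mathbb R$ that is stable under smooth multipliers and smooth changes of variable. We write $\operatorname{sing}_{\mathcal F}\nu$ for the closed set of points near which $\nu$ agrees with no member of $\mathcal F$. The choices $\mathcal F=\{0\}$ and $\mathcal F=C_c^\infty$ give the support and the singular support.

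For $x\in\Sigma\subset I$, call the index $n$ *free for $x$ in $\Sigma$* if $\omega_n(x)\ne\omega_{n'}(x')$ for all $n'$ and all $x'\in\Sigma\setminus\{x\}$.

**Lemma 4.1** *Let $\nu$ be a finite real measure on $I$, let $\mathcal F$ be a regularity class, and put $\Sigma=\operatorname{sing}_{\mathcal F}\nu$.*

*(a) The set $\operatorname{sing}_{\mathcal F}\mathcal S\nu$ is contained in $\bigcup_n\omega_n(\Sigma)$. It contains $\omega_n(x)$ whenever $n$ is free for $x$ in $\Sigma$.*

*(b) If $\operatorname{sing}_{\mathcal F}\mathcal S\nu$ is locally finite, then $\Sigma$ is finite. If it is empty, so is $\Sigma$.*

*(c) In any finite subset of $I$, the indices that are free for a given point have density one.*

**Proof** Part (a) holds because (2.5) is locally finite, each $\omega_n$ is a diffeomorphism, and $c_n\ne0$.

For (b), suppose that $\Sigma$ is infinite. Let $\bar x$ be its largest accumulation point, and take distinct points $\xi_i\in\Sigma$ tending to $\bar x$. For large $i$, $\omega_0(\xi_i)\notin\operatorname{sing}_{\mathcal F}\mathcal S\nu$. By (a), $\omega_0(\xi_i)=\omega_{n_i}(\xi_i')$ with $\xi_i'\in\Sigma$ and $n_i\ge1$. Along a subsequence $n_i=n$ is constant, and the $\xi_i'$ are distinct and converge to some $x'$. Then $\omega_n(x')=\omega_0(\bar x)<\omega_n(\bar x)$, so $x'>\bar x$, a contradiction. The second statement holds because the index $0$ is free for $\max\Sigma$.

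For (c), let $x\ne x'$ and $\omega=\omega_n(x)=\omega_{n'}(x')$. By (2.3),

$$\pi\Big(\frac nx-\frac{n'}{x'}\Big)=\frac{\arctan(x'/\omega)}{x'}-\frac{\arctan(x/\omega)}{x}.$$

The right side is nonzero, since $\arctan(v)/v$ is strictly decreasing, and it tends to zero as $n\to\infty$. So $nx'/x-n'$ is nonzero and tends to zero along such $n$. If $x'/x$ is rational, there are only finitely many such $n$. If it is irrational, they have density zero by equidistribution. ∎

We need two more regularity classes. Let $\|f\|_j$ be the $L^2$ norm of the Fourier transform of $f$ on $\{2^j-1\le|\xi|<2^{j+1}-1\}$, $j\ge0$. Given positive numbers $b_j$ with $2^{-N}\le b_{j+1}/b_j\le2^N$ for some $N$, define

$$\mathcal E=\{f:\|f\|_j=O(b_j)\},\qquad \mathcal E_0=\{f:\|f\|_j=o(b_j)\}.$$

An operator $\Psi$ that is bounded on every Sobolev space $H^s(\mathbb R)$ satisfies

$$\|\Psi f\|_j\le C\sum_l2^{-(N+1)|j-l|}\|f\|_l,$$

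and therefore preserves both spaces. Their compactly supported members thus form regularity classes containing $C_c^\infty$. These classes are also stable under localized pseudodifferential operators of order zero. For the basic properties of such operators (Sobolev boundedness, pseudolocality and elliptic parametrices) see [9, Chapter 18].

**Lemma 4.2** *For a finite real measure $\nu$ on $I$, define the even tempered distribution $\mathcal W\nu(X)=\int\cos(\omega X)\,\mathcal S\nu(d\omega)$.*

*(a) If $\mathcal F$ is $C_c^\infty$, $\mathcal E$ or $\mathcal E_0$, then $\nu\in\mathcal F$ if and only if $\mathcal W\nu$ is locally in $\mathcal F$.*

*(b) If $\int e^{\epsilon\omega}\,|\mathcal S\nu|(d\omega)<\infty$ for some $\epsilon>0$, then $\nu=0$.*

**Proof** We have $\mathcal W\nu=w''$, where

$$w(X)=\int\omega^{-2}(1-\cos\omega X)\,\mathcal S\nu(d\omega)$$

is bounded, continuous and even. Its Laplace transform satisfies $z^2\hat w(z)=\int zP_x(z^2)^{-1}\nu(dx)$. By (2.2),

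$$\frac z{P_x(z^2)}=\sum_{l\ge0}\frac{2xz(z-x)^l}{(z+x)^{l+1}}\,e^{-(2l+1)xz},$$

uniformly for $\operatorname{Re}z\ge1$ and $x\in I$. Each rational factor is $2x$ plus the Laplace transform of a function that is jointly smooth in $x$ and in the nonnegative time variable.

Inverting term by term, we find that $\mathcal W\nu=0$ on $|X|<x_-$, and that for $X>0$

$$\mathcal W\nu(X)=\sum_{l\ge0}(\Psi_l\nu)\Big(\frac X{2l+1}\Big),\qquad \Psi_l\nu(\xi)=\frac{2\xi}{2l+1}\,\nu(\xi)+\int_{x<\xi}K_l(\xi,x)\,\nu(dx).$$

The kernels $K_l$ are smooth and the sum is locally finite. A Volterra operator with smooth kernel is pseudodifferential of order $-1$. So each $\Psi_l$ is elliptic of order zero on $(0,\infty)$.

This proves the forward implication in (a). Conversely, suppose that $\nu\notin\mathcal F$, and let $x_0=\min\operatorname{sing}_{\mathcal F}\nu$. Near $X=x_0$, the terms with $l\ge1$ are in $\mathcal F$ by pseudolocality. The term with $l=0$ is not, by ellipticity. So $\mathcal W\nu$ is not locally in $\mathcal F$.

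In (b), $\mathcal W\nu$ is real analytic and vanishes near the origin. Hence $\mathcal S\nu=0$, and $\nu=0$ by Lemma 4.1(b). ∎

The next result is the main step.

**Proposition 4.1** *Let $g,\nu$ be finite real measures on $I$, and let $A,B$ be entire functions that are real on $\mathbb R$. Suppose that, in a sector $\{|\omega|>W_0,\ |\arg\omega|<\pi/8\}$, $A$ has no zeros and $\rho=B/A$ tends to zero at infinity. If*

$$A\,\mathcal Sg=B\,\mathcal S\nu, \tag{4.2}$$

*then $g=0$.*

**Proof** If $B\equiv0$ or $\nu=0$, then $\mathcal Sg$ has bounded support and Lemma 4.2(b) applies. We assume that neither holds.

*Step 1: it suffices to find many zeros.* We claim that $g=0$ if the following holds:

$$\text{for some }\epsilon>0,\text{ one of }\rho,\rho'\text{ has at least }\epsilon W\text{ zeros in }[W,2W]\text{ for all large }W. \tag{4.3}$$

Let $\Omega=\{\frac12<|\omega|<3,\ |\arg\omega|<\pi/16\}$. For large $W$, both $\rho$ and $\rho'$ are bounded on $W\Omega$, uniformly in $W$. Map $\Omega$ conformally onto the unit disc and divide by the Blaschke factors of the zeros. On the image of $[1,2]$, each factor has modulus at most a fixed $d<1$. So the function in (4.3) is $O(d^{\epsilon W})$ on $[W,2W]$.

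Since $\rho\to0$, it follows in either case that $\rho$ decays exponentially on the real axis. As $\mathcal Sg=\rho\,\mathcal S\nu$ for $\omega>W_0$, Lemma 4.2(b) gives $g=0$.

*Step 2: $g$ is smoother than $\nu$.* Let $\chi$ be smooth, equal to zero for $\omega\le W_0+1$ and to one for large $\omega$. By Cauchy's estimates, $(\chi\rho)(|\omega|)$ is a symbol of order zero. The corresponding Fourier multiplier $\Psi$ is pseudolocal on tempered distributions. Because $\rho\to0$, it maps $\mathcal E$ into $\mathcal E_0$. By (4.2), $\mathcal Wg-\Psi\mathcal W\nu$ is smooth. Lemma 4.2(a) now gives

$$\nu\in C_c^\infty\ \Longrightarrow\ g\in C_c^\infty,\qquad\qquad \nu\in\mathcal E\ \Longrightarrow\ g\in\mathcal E_0. \tag{4.4}$$

*Step 3: the case in which $\nu$ is not smooth.* We have $\|\nu\|_j=O(2^{j/2})$, and $2^{Nj}\|\nu\|_j$ is unbounded for some integer $N\ge1$. Put

$$b_j=\max_l2^{-N|j-l|}\|\nu\|_l.$$

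Then $\|\nu\|_j\le b_j$ and $2^{-N}\le b_{j+1}/b_j\le2^N$. If $l$ attains the maximum for some $j$, the triangle inequality gives $b_l=\|\nu\|_l$. There are infinitely many such $l$, since otherwise $b_j=O(2^{-Nj})$. Hence $\nu\in\mathcal E\setminus\mathcal E_0$.

By (4.4), $g\in\mathcal E_0$. By (4.2) and Lemma 4.1(a), $\operatorname{sing}_{\mathcal E_0}\mathcal S\nu$ lies in the zero set of $B$. By Lemma 4.1(b), the nonempty set $\Sigma=\operatorname{sing}_{\mathcal E_0}\nu$ is finite.

Fix $x\in\Sigma$. By Lemma 4.1(a) and (c), $B(\omega_n(x))=0$ for a set of indices of density one. Since $\omega_n(x)=n\pi/x+O(1)$, (4.3) holds for $\rho$.

*Step 4: measuring the singularities of smooth densities.* From now on $\nu$ is smooth, and so is $g$, by (4.4). Put

$$M_i=\frac1{i!}\max\big(\|g^{(i)}\|_\infty,\|\nu^{(i)}\|_\infty\big).$$

A nonzero function with compact support is not analytic. So for each integer $p\ge1$ the sequence $M_ip^{-i}$ is unbounded, and we can choose $j_p\ge p$ with

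$$p^{\,j_p-i}M_i\le M_{j_p}\qquad(0\le i\le j_p). \tag{4.5}$$

For a function $\phi$ that is smooth near $x$, define

$$h_\phi(x)=\inf_{O\ni x}\ \sup_{H\ge1}\ \limsup_{p\to\infty}\Big(\frac1{M_j}\max_{i\le j}H^{j-i}\sup_O\frac{|\phi^{(i)}|}{i!}\Big)^{1/j},\qquad j=j_p,$$

where $O$ ranges over open neighborhoods of $x$. This function is upper semicontinuous. For analytic $\alpha$ and an analytic diffeomorphism $\psi$, it satisfies

$$h_{\phi_1+\phi_2}\le\max(h_{\phi_1},h_{\phi_2}),\qquad h_{\alpha\phi}\le h_\phi,\qquad h_{\phi\circ\psi}=|\psi'|\,h_\phi\circ\psi. \tag{4.6}$$

The first relation is clear. The second follows from Leibniz's rule and Cauchy's estimates for $\alpha$, which only enlarge $H$ and introduce a factor $O(j)$.

For the third, let $b>|\psi'(x)|$. There is $\delta>0$ such that $|\psi(x'+\zeta)-\psi(x')|\le b|\zeta|$ for all $x'$ near $x$ and all complex $\zeta$ with $|\zeta|\le\delta$. The coefficient of $\zeta^i$ in the $l$-th power of this difference is at most $b^l\delta^{l-i}$ in modulus. Hence, for small $O$ and $i\le j$,

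$$H^{j-i}\sup_O\frac{|(\phi\circ\psi)^{(i)}|}{i!}\le(j+1)\,b^j\max_{l\le j}H_1^{\,j-l}\sup_{\psi(O)}\frac{|\phi^{(l)}|}{l!},$$

where $H_1=\max(H,1/\delta)\max(1,1/b)$. This proves one inequality, and applying it to $\psi^{-1}$ proves the other.

Let $h=\max(h_g,h_\nu)$. By (4.5), $h\le1$. Moreover, $h$ is not identically zero on $I$. Otherwise, covering $I$ by finitely many neighborhoods and taking $H=1$ and $i=j_p$, we would obtain $M_{j_p}<M_{j_p}$ for large $p$.

For $x\in I$ and $\omega>1$ put

$$\Phi(x,\omega)=\log\big(x\,h(x)\big)+\log\kappa(x,\omega)\in[-\infty,\infty).$$

Say that $x$ *dominates at level $n$* if $h(x)>0$ and, with $\omega=\omega_n(x)$, we have $\Phi(x',\omega)<\Phi(x,\omega)$ for every $x'\in I\setminus\{x\}$ of the form $x_{n'}(\omega)$.

Set $\phi_n=(A\circ\omega_n)g-(B\circ\omega_n)\nu$. In terms of densities, (4.2) says

$$\sum_n|x_n'|\,(c_n\phi_n)\circ x_n=0.$$

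Suppose that $x$ dominates at level $n$. Solve this equation for the $n$-th term near $\omega=\omega_n(x)$. Then (4.6) and (2.4) give

$$x\,\kappa(x,\omega)\,h_{\phi_n}(x)\le\max_{x'}x'\kappa(x',\omega)\,h(x')<x\,\kappa(x,\omega)\,h(x),$$

where $x'$ ranges over the other points $x_{n'}(\omega)\in I$, and an empty maximum is zero. Thus $h_{\phi_n}(x)<h(x)$.

Suppose now that $x$ dominates at levels $n$ and $n+1$, with $\omega_n(x)>W_0$. If $\rho(\omega_n(x))\ne\rho(\omega_{n+1}(x))$, then near $x$ both $g$ and $\nu$ are combinations of $\phi_n$ and $\phi_{n+1}$ with analytic coefficients. By (4.6) this gives $h(x)<h(x)$, which is absurd. So the two values of $\rho$ agree, and by Rolle's theorem $\rho'$ has a zero between $\omega_n(x)$ and $\omega_{n+1}(x)$.

*Step 5: there are many dominating points.* Direct calculation gives

$$\partial_x\partial_\omega\log\kappa=\frac{16\,x\omega R}{(R^2-1)^2}>0. \tag{4.7}$$

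For large $W$, this lies between $C_1W^{-5}$ and $C_2W^{-5}$ on $I\times[W,2W]$, where $C_1,C_2>0$ are fixed.

By upper semicontinuity, $\Phi(\cdot,\omega)$ attains a finite maximum on $I$ at some point $x^*(\omega)$. By (4.7), if $x<x'$ and $h(x)h(x')>0$, then $\Phi(x',\omega)-\Phi(x,\omega)$ is strictly increasing in $\omega$. Hence $x^*$ is nondecreasing. It is also bounded, so

$$x^*(2W)-x^*(W)\to0\qquad\text{as }W\to\infty.$$

Let $L=3\pi/x_-$ and fix $0<\epsilon<\min(\frac12,C_1/C_2)$. Place $\lfloor W/(2L)\rfloor$ consecutive blocks $[w,w+2L]$ in $[W,2W]$. Call a block *good* if $x^*$ increases by at most $\epsilon/W$ on it. At most $W(x^*(2W)-x^*(W))/\epsilon=o(W)$ blocks are not good.

Take a good block, and put $x=x^*(w)$ and $x^+=x^*(w+2L)$. We claim that $x$ dominates at every level $n$ for which $\omega=\omega_n(x)\in(w,w+L]$. Let $x'=x_{n'}(\omega)\in I\setminus\{x\}$. We may assume that $h(x')>0$.

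If $x'<x$, then

$$\Phi(x,\omega)-\Phi(x',\omega)>\Phi(x,w)-\Phi(x',w)\ge0.$$

If $x'>x$, then (2.3) and $0<\theta_x<\omega$ give $x'-x\ge\pi/(2W)$. Hence $x'-x^+\ge1/W$. Using (4.7) and the maximality of $x^+$ at $w+2L$ and of $x$ at $w$, we obtain

$$\Phi(x',\omega)-\Phi(x^+,\omega)\le-C_1LW^{-6},\qquad \Phi(x^+,\omega)-\Phi(x,\omega)\le C_2\epsilon LW^{-6}.$$

The sum of the two bounds is negative, which proves the claim.

Since $\theta_\omega\ge x_-$, the interval $(w,w+L]$ contains two consecutive values $\omega_n(x)$. By Step 4, $\rho'$ has a zero inside every good block. Thus (4.3) holds for $\rho'$, and the proof is complete. ∎

Say that an input has a *power-law ending* if it vanishes after a time $T$ and

$$\lim_{t\uparrow T}\frac{u(t)}{(T-t)^\beta}=b\ne0\qquad\text{for some }\beta>-1.$$

The numbers $T,\beta,b$ are unknown and may differ between the inputs being compared. No condition is placed on the earlier history, which may contain any number of drinking episodes. The class contains the finite zero order hold inputs of [17], compactly supported splines, and every BAC curve that reaches zero with nonzero slope.

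**Theorem 4.1** *In the model (2.1), let $\mu,\tilde\mu$ come from any two populations, and let $u,\tilde u$ have power-law endings. If the outputs have the same tail, then $\tilde\mu=c\mu$ for some $c>0$. Moreover, $u=c\tilde u$ in each of the following cases:*

*(a) $\mu$ has infinite support;*

*(b) the outputs agree on $(0,T^*)$ for some $T^*>\max(T,\tilde T)$.*

**Proof** The Abelian theorem for Laplace transforms gives, uniformly for $|\arg\omega|<\pi/8$ as $|\omega|\to\infty$,

$$U(\omega^2)=e^{T\omega^2}\int_0^Te^{-\omega^2s}u(T-s)\,ds\sim b\,\Gamma(\beta+1)\,e^{T\omega^2}\omega^{-2\beta-2}.$$

The same holds for $\tilde U$. After exchanging the two pairs if necessary, $U(\omega^2)/\tilde U(\omega^2)$ therefore tends to a finite real limit $c$ in this sector. By (4.1),

$$\tilde U(\omega^2)\,\mathcal S(\tilde\mu-c\mu)=(U-c\tilde U)(\omega^2)\,\mathcal S\mu.$$

Proposition 4.1 gives $\tilde\mu=c\mu$. Both measures are positive and nonzero, so $c>0$ and the exchange was harmless.

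It follows that $(U-c\tilde U)(\omega^2)\,\mathcal S\mu=0$. If $u\ne c\tilde u$, then $\mathcal S\mu$ has locally finite support. By Lemma 4.1(b), $\mu$ then has finite support. This proves (a).

In case (b) the outputs agree for all $t>0$, by analyticity. Hence $K*(u-c\tilde u)=0$. Since $\hat K(s)>0$ for $s>0$, we get $u=c\tilde u$. ∎

The constant is unavoidable, because $(\mu,u)$ and $(c\mu,u/c)$ have the same output. It is fixed by the mean gain $Eq_2$, or by one nonzero breath reading at a continuity point of $u$ once $u$ is determined up to scale.

Linear compartment models give BAC curves that never reach zero. They are covered as well, even when the rate constants are unknown.

**Corollary 4.1** *Let $u,\tilde u$ be the zero-state solutions of $Q(\partial_t)u=v$ and $\tilde Q(\partial_t)\tilde u=\tilde v$. Here $Q,\tilde Q$ are nonzero real polynomials, and $v,\tilde v$ are inputs with power-law endings. Suppose that the outputs of (2.1) agree on an open interval after $v$ and $\tilde v$ have ended. Then $\tilde\mu=c\mu$ for some $c>0$. If $\mu$ has infinite support, then also $u=c\tilde u$.*

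**Proof** We have $Q(\partial_t)y=K*v$, and similarly for $\tilde y$. Apply $Q(\partial_t)\tilde Q(\partial_t)$ to both outputs. As in Lemma 2.1, we obtain (4.1) with $U(\lambda)$ and $\tilde U(\lambda)$ replaced by $\tilde Q(-\lambda)V(\lambda)$ and $Q(-\lambda)\tilde V(\lambda)$, where $V,\tilde V$ are the entire functions associated with $v,\tilde v$. The proof of Theorem 4.1 applies to these functions. In the case of infinite support it gives $\tilde Q(s)\hat v(s)=cQ(s)\hat{\tilde v}(s)$, which means $u=c\tilde u$. ∎

For the densities used in practice, no condition on the ending is needed. Say that $\mu$ has a *break* at $x_0$ if there is no integer $p\ge0$ for which $(x-x_0)^p\mu$ is smooth near $x_0$. A jump in a piecewise smooth density, or in one of its derivatives, is a break. Thus the next theorem applies to every population with a smooth positive density on a rectangle $[a_1,b_1]\times[a_2,b_2]$ with $a_1>0$ and $a_2\ge0$. In particular it applies to truncated normals on such rectangles.

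**Theorem 4.2** *In the model (2.1), suppose that $\mu$ has a smooth density off a finite set and has a break. Let $\tilde\mu$ come from any population, and let $u,\tilde u$ be any inputs. If the outputs have the same tail, then $u=c\tilde u$ for some $c\ne0$, and $\tilde\mu-c\mu$ has finite support. If $u\ge0$, then $\tilde\mu=c\mu$.*

**Proof** By (4.1) and Lemma 4.1(a), $\mathcal S\tilde\mu$ is smooth off a locally finite set. So $\tilde\mu$ has finite singular support, by Lemma 4.1(b). Let $\Sigma$ be the union of the singular supports of $\mu$ and $\tilde\mu$, and let $x_0$ be a break of $\mu$. By Lemma 4.1(c), there are two indices $n\ne n'$ that are free for $x_0$ in $\Sigma$.

By (4.1), the measure $U(\omega_n^2)\mu-\tilde U(\omega_n^2)\tilde\mu$ is smooth near $x_0$, and the same holds with $n'$ in place of $n$. Eliminating $\tilde\mu$ shows that

$$\big[U(\omega_n^2)\tilde U(\omega_{n'}^2)-U(\omega_{n'}^2)\tilde U(\omega_n^2)\big]\,\mu$$

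is smooth near $x_0$. The bracket is an analytic function of $x\in(0,\infty)$. Since $x_0$ is a break, the bracket vanishes identically. Thus $r=U/\tilde U$ satisfies $r(\omega_n(x)^2)=r(\omega_{n'}(x)^2)$.

As $x\to\infty$, (2.3) gives $\omega_n(x)\sim(n+\frac12)\pi/x$. If $r$ were not constant, then $r(\lambda)-r_0\sim r_1\lambda^p$ as $\lambda\to0$, for some $r_0$, some $r_1\ne0$ and some integer $p\ne0$. This would give $(n+\frac12)^{2p}=(n'+\frac12)^{2p}$, which is false. So $u=c\tilde u$.

Now (4.1) reads $U(\omega^2)\,\mathcal S(\tilde\mu-c\mu)=0$. Lemma 4.1(b), with $\mathcal F=\{0\}$, gives both remaining assertions. ∎

## 5. Consistency of an Estimator That Uses No Breath Data

We consider the model (2.1) under the following assumptions.

(a) $\mathcal M$ is the set of positive measures on $I$ whose mass lies in a fixed compact subset of $(0,\infty)$. It carries the weak topology.

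(b) $\mathcal U$ is a compact subset of $L^1(0,T)$. Its members, extended by zero, have power-law endings and integral one.

(c) For some $(\mu_0,u_0)\in\mathcal M\times\mathcal U$, the data are
$$Y_j=y(s_j;\mu_0,u_0)+\varepsilon_j,\qquad s_j=t_1+j(t_2-t_1)/N,\qquad j=1,\dots,N.$$
Here $0\le t_1<t_2$ and $t_2>T$, and the errors are i.i.d. with mean zero and finite variance.

The normalization in (b) absorbs the unknown constant into $\mu$. For an example of $\mathcal U$, take the nonnegative functions with integral one and a fixed Lipschitz constant that end at some $T_u\in[T/2,T]$ and satisfy

$$|u(t)-b(T_u-t)|\le C(T_u-t)^2\qquad(0<t<T_u),$$

with $C$ fixed and $b$ in a fixed compact subset of $(0,\infty)$.

Let $(\hat\mu_N,\hat u_N)$ be any estimator that minimizes

$$J_N(\mu,u)=\frac1N\sum_{j=1}^N|Y_j-y(s_j;\mu,u)|^2$$

over $\mathcal M\times\mathcal U$ up to an error $o_P(1)$. The tolerance allows for finite dimensional approximation.

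**Theorem 5.1** *Under (a)–(c), $\hat\mu_N/\hat\mu_N(I)\to\mu_0/\mu_0(I)$ weakly, in probability. If $\mu_0$ has infinite support, or if $t_1=0$, then also $\hat\mu_N\to\mu_0$ weakly and $\hat u_N\to u_0$ in $L^1$, in probability.*

**Proof** We follow the classical argument of Jennrich [12], with Theorem 4.1 supplying identifiability.

By (2.2), $1/P_x(i\xi)$ is $O(e^{-\epsilon\sqrt{|\xi|}})$ for some $\epsilon>0$, uniformly in $x\in I$. By Fourier inversion, the impulse response is jointly continuous in $(x,t)$. Hence $(\mu,u)\mapsto y$ is continuous into $C[t_1,t_2]$. The differences $e=y(\cdot\,;\mu,u)-y(\cdot\,;\mu_0,u_0)$ therefore form a compact set.

We have

$$J_N(\mu,u)-J_N(\mu_0,u_0)=\frac1N\sum_je(s_j)^2-\frac2N\sum_j\varepsilon_je(s_j).$$

By equicontinuity, the first term converges uniformly to $J(\mu,u)=(t_2-t_1)^{-1}\int_{t_1}^{t_2}e^2$. The second tends to zero uniformly in probability. To see this, apply Chebyshev's inequality on a finite net and use $N^{-1}\sum_j|\varepsilon_j|=O_P(1)$.

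Thus $J(\hat\mu_N,\hat u_N)\to0$ in probability. By compactness and continuity, the estimator approaches the zero set of $J$ in probability. The window contains an open interval after $T$, so Theorem 4.1 shows that $\mu=c\mu_0$ on this set. Under either additional hypothesis it also gives $u_0=cu$, and then $c=1$ by (b). ∎

## 6. Examples

The first two examples use the motion planning construction of Laroche, Martin and Rouchon [13]. The Taylor coefficients of $P_x$ are $O(C^j/(2j)!)$. Let $\phi\ne0$ have compact support in $(0,\infty)$ and belong to a Gevrey class of order less than two. Then the series $P_x(\partial_t)\phi$ converges to a function in the same class. This function is supported in $\operatorname{supp}\phi$ and has Laplace transform $P_x\hat\phi$.

**Example 6.1** (A finite population forgets part of the input.) Let $\mu$ have finite support, and put

$$v=\prod_{x\in\operatorname{supp}\mu}P_x(\partial_t)\,\phi.$$

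Then $\hat v$ vanishes at $-\omega_n(x)^2$ for every $n$ and every $x\in\operatorname{supp}\mu$. So $u$ and $u+\epsilon v$ produce the same tail. Suppose that $u\ge0$, and choose $\phi$ supported before the end of $u$, in an interval where $u$ is bounded away from zero. For small $\epsilon$, the two inputs are then nonnegative and have the same ending. Thus the infinite support condition in Theorem 4.1(a) is necessary.

**Example 6.2** (Some restriction is needed.) For every $x$, the population $\mu=\delta_x$ with input $P_x(\partial_t)\phi$ has output $\phi$. So even the full record does not determine the distribution among all signed inputs. For the same input, adding an atom at $x$ to any population leaves the tail unchanged. Hence the finitely supported ambiguity in Theorem 4.2 does occur for signed inputs.

**Example 6.3** (Separation is needed.) Take the one compartment response $k(t)=e^{-t}$, which satisfies (i) but not (ii). For any positive $m$ and any two nonnegative inputs, the positive measure $\tilde m=(U/\tilde U)m$ produces the same tail. So Theorem 3.1 fails completely for this lumped model.

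## 7. Discussion and Concluding Remarks

The working hypothesis of [17] is that a sensor averages many simultaneous diffusion processes. Under that hypothesis, and for inputs with power-law endings, one noiseless TAC record carries all but one number of the information that paired training data could provide. If the diffusivity takes infinitely many values, the tail of the record already carries it. This applies to the population actually being measured, so no assumption that a training cohort represents the wearer is involved.

These are uniqueness and consistency results for an exactly specified model. We have not proved a stability estimate or a rate. Recovery from a short tail involves analytic continuation and should be expected to be very ill conditioned. The results also concern only the gain-weighted measure $\mu$, which is all that the mean output contains, and not the joint law of $(q_1,q_2)$.

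Two questions about (2.1) remain open. The first is whether Theorem 4.1 holds for all nonnegative inputs, as Theorems 3.1 and 4.2 suggest. Our proof uses the power-law ending to obtain a limit for $U/\tilde U$. The second concerns diffusivities that are not bounded away from zero. This case lies outside the coercivity assumption of [17] and outside our hypotheses, although the fitted lower endpoint reported there is zero.
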